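\documentclass[letterpaper,10pt,conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}

\newcommand{\E}{\mathcal{E}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Proof of Symmetry-Induced Steady-State Clustering in Passive Networks using Flow Conservation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work gives an elementary proof of the theorem of Sharf and Zelazo that weak automorphisms fix the steady-state outputs of a diffusively-coupled network of maximal equilibrium independent passive systems. The proof applies conservation of flow to one set of agents and to its image, and uses no convex analysis or optimization. It covers output-strictly passive agents on any graph, and output-strictly passive controllers with strictly monotone steady-state relations on a connected graph. Strict monotonicity and connectivity are used in the original proof as well, and we show that neither can be dropped. We then derive clustering of time averages along trajectories with bounded signals, and give further conditions under which the outputs converge.
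\end{abstract}

\section{Introduction}\label{sec.Intro}
Passivity allows one to analyze a multi-agent system from the input-output behavior of its parts \cite{Arcak2007,Hines2011}. For systems that are maximal equilibrium independent passive (MEIP), B\"urger, Zelazo and Allg\"ower \cite{Burger2014} identified the steady-states of the network with the solutions of a dual pair of convex programs.

Sharf and Zelazo \cite{Sharf2019} applied this framework to clustering, in which groups of agents reach a common output. They introduced weak automorphisms, which are graph symmetries that preserve the steady-state relations of the agents and controllers. Their main theorem \cite[Theorem~2]{Sharf2019} says that these symmetries fix every steady-state output. Its proof integrates the relations into convex functions by Rockafellar's theorem, passes to conjugates, and invokes the optimization theorem of \cite{Burger2014}. It then shows that the cost is invariant and applies strict convexity, in one case on a family of affine subspaces. The theorem is restated and used for network design in \cite{Sharf2022a,Sharf2022b}, and we know of no other proof of it in the literature.

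We argue directly. Consider the agents that a symmetry sends to agents with a larger output. By monotonicity, passing from this set to its image cannot decrease any term of the flow balance, and it increases some term unless the set is empty. Both balances are zero, so the set is empty.

The ingredients have a long history. Uniqueness in networks of monotone resistors goes back to Duffin \cite{Duffin1947} and Minty \cite{Minty1960}, and symmetric nonlinear circuits were studied by Vandewalle and Chua \cite{Vandewalle1978}. Those works suggest another route: relabel a steady-state, check that the result is a steady-state, prove uniqueness up to an additive constant from the bilinear power identity, and eliminate the constant. Our argument needs only sums and comparisons. It is closest to the comparison and $\ell_1$-contraction principles for flow networks \cite{Rheinboldt1970,Como2013,Vuffray2015}. Summing a conservation law over the set where one solution exceeds another is a standard device in that area, and we claim only its application here. Our contributions are as follows:
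\begin{itemize}
\item We prove the invariance theorem from the definitions. For output-strictly MEIP agents, the hypotheses are exactly those of \cite{Sharf2019}. For output-strictly MEIP controllers, we state two properties that \cite{Sharf2019} uses only inside its proof: the graph is connected and the controller relations are strictly monotone.
\item In both cases, we show that time averages cluster whenever the signals are bounded. In the first case the outputs converge if the signals are also uniformly continuous. In the second case we prove convergence for bounded trajectories of locally Lipschitz closed loops whose parts settle under constant inputs and have positive definite storage functions.
\item We show by example that the invariance theorem is false without the two properties above, and that the convergence claim of \cite[Theorem~3]{Sharf2019} needs additional hypotheses.
\end{itemize}

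Section \ref{sec.Background} recalls the model. Section \ref{sec.Symmetry} contains the proofs, and Section \ref{sec.Cases} contains the examples.

\paragraph*{Notations}
Throughout, $\G=(\V,\EE)$ is a finite simple graph with a fixed orientation of its edges, and $i\sim j$ means that $i$ and $j$ are adjacent. In the incidence matrix $\E\in\R^{|\V|\times|\EE|}$, the column of $e=(i,j)$ has $\E_{ie}=1$, $\E_{je}=-1$, and zeros elsewhere. For $A\subseteq\V$, we write $\partial A$ for the set of ordered pairs $(i,j)$ with $i\in A$, $j\notin A$ and $i\sim j$, regardless of orientation. For a relation $r\subseteq\R^2$, we put $-r=\{(-a,-b):(a,b)\in r\}$.

\section{Background: Passivity and Diffusive Coupling}\label{sec.Background}
This section collects the definitions we need from \cite{Burger2014,Sharf2019}.

\subsection{Monotone Relations and Passive Systems}
A relation $r\subseteq\R^2$ is \emph{monotone} if $(a'-a)(b'-b)\ge0$ for all $(a,b),(a',b')\in r$. It is \emph{strictly monotone} if, for such pairs,
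\begin{equation}\label{eq.Strict}
a'>a\ \Longrightarrow\ b'>b.
\end{equation}
Both properties pass from $r$ to $-r$. A monotone relation is \emph{maximal} if no further pair can be added to it without destroying monotonicity.

The \emph{steady-state relation} of a SISO system $\dot x=f(x,u)$, $y=h(x,u)$ consists of the pairs $(a,b)$ such that $f(x,a)=0$ and $h(x,a)=b$ for some $x$. For a memoryless system, it is the graph of the input-output map.

\begin{defn}[\cite{Burger2014}]
A system is \emph{MEIP} if its steady-state relation is maximal monotone, and each pair $(a,b)$ in the relation has a storage function $S\ge0$ satisfying
\begin{equation}\label{eq.Passive}
\tfrac{d}{dt}S(x)\le(u-a)(y-b)-\rho(y-b)
\end{equation}
along all trajectories, with $\rho\equiv0$. It is \emph{output-strictly MEIP} if one can take a continuous $\rho$ with $\rho(0)=0$ and $\rho(s)>0$ for $s\ne0$.
\end{defn}

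The usual choice of $\rho$ is a positive multiple of $s^2$. At an equilibrium with input-output pair $(a',b')$, inequality \eqref{eq.Passive} reads $(a'-a)(b'-b)\ge\rho(b'-b)$. Hence the steady-state pairs of an output-strictly MEIP system satisfy
\begin{equation}\label{eq.OutputStrict}
b'>b\ \Longrightarrow\ a'>a.
\end{equation}

\subsection{The Closed-Loop Network}
A diffusively-coupled network $(\G,\Sigma,\Pi)$ has a SISO agent $\Sigma_i$ at each vertex, with input $u_i$, output $y_i$ and steady-state relation $k_i$. It has a SISO controller $\Pi_e$ on each edge, with input $\zeta_e$, output $\mu_e$ and steady-state relation $\gamma_e$. They are interconnected by
\begin{equation}\label{eq.Coupling}
\zeta=\E^Ty,\qquad u=-\E\mu.
\end{equation}
A \emph{steady-state} is a constant solution $(u,y,\zeta,\mu)$ of \eqref{eq.Coupling} with $(u_i,y_i)\in k_i$ and $(\zeta_e,\mu_e)\in\gamma_e$ for all $i$ and $e$. We work under either of the following assumptions.

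\begin{assump}\label{assump.1}
Every agent is output-strictly MEIP, and every controller is MEIP.
\end{assump}

\begin{assump}\label{assump.2}
Every agent is MEIP, and every controller is output-strictly MEIP. Moreover, every $\gamma_e$ is strictly monotone and $\G$ is connected.
\end{assump}

The last sentence is not printed in the corresponding assumption of \cite{Sharf2019}, but the proof there uses both of its parts. That proof takes strict monotonicity to follow from output-strict passivity, which gives \eqref{eq.OutputStrict} but not \eqref{eq.Strict}. It also takes $\ker\E^T$ to be the consensus line, which is connectivity. Section \ref{subsec.Needed} shows that the theorem fails if either part is omitted.

The next condition is optional. It serves only to permit symmetries that reverse edges.

\begin{assump}\label{assump.3}
Every controller relation is odd, that is, $-\gamma_e=\gamma_e$.
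\end{assump}

\section{Symmetry and Clustering\\ via Flow Conservation}\label{sec.Symmetry}
We first recall the symmetries in question, then prove the main theorem, and finally pass from steady-states to trajectories.

\subsection{Weak Automorphisms}
\begin{defn}[\cite{Sharf2019}]
A \emph{weak automorphism} of $(\G,\Sigma,\Pi)$ is an automorphism $\psi$ of $\G$ with $k_{\psi(i)}=k_i$ and $\gamma_{\psi(e)}=\gamma_e$ for all $i$ and $e$. Unless Assumption \ref{assump.3} holds, $\psi$ must also preserve the orientation.
\end{defn}

It is convenient to view an edge from either end. If $e$ joins $i$ and $j$, put $\mu_{ij}=\E_{ie}\mu_e$ and $\gamma_{ij}=\E_{ie}\gamma_e$. In a steady-state,
\[
\mu_{ji}=-\mu_{ij},\quad u_i+\sum_{j\sim i}\mu_{ij}=0,\quad (y_i-y_j,\mu_{ij})\in\gamma_{ij}.
\]
A weak automorphism satisfies $\gamma_{\psi(i)\psi(j)}=\gamma_{ij}$, since either it preserves the sign $\E_{ie}$, or that sign has no effect on $\gamma_e$.

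\subsection{Invariance of Steady-States}
\begin{thm}[{cf.\ \cite[Theorem~2]{Sharf2019}}]\label{thm.Main}
Let $(\G,\Sigma,\Pi)$ satisfy Assumption \ref{assump.1} or Assumption \ref{assump.2}. If $(u,y,\zeta,\mu)$ is a steady-state and $\psi$ is a weak automorphism, then $y_{\psi(i)}=y_i$ for all $i\in\V$.
\end{thm}

\begin{proof}
Let $A=\{i:y_{\psi(i)}>y_i\}$. As $\sum_iy_{\psi(i)}=\sum_iy_i$, it suffices to show that $A$ is empty. Sum the equations $u_i+\sum_{j\sim i}\mu_{ij}=0$ over $\psi(A)$ and over $A$, and subtract. The flows inside each set cancel, leaving
\begin{equation}\label{eq.Cut}
\sum_{i\in A}\big(u_{\psi(i)}-u_i\big)+\sum_{(i,j)\in\partial A}\big(\mu_{\psi(i)\psi(j)}-\mu_{ij}\big)=0.
\end{equation}
In the first sum we have $y_{\psi(i)}>y_i$, and in the second we have $y_{\psi(i)}-y_{\psi(j)}>y_i-y_j$. The relations $k_{\psi(i)}=k_i$ and $\gamma_{\psi(i)\psi(j)}=\gamma_{ij}$ are monotone, so every term of \eqref{eq.Cut} is nonnegative, and hence zero.

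Under Assumption \ref{assump.1}, any term of the first sum would be positive by \eqref{eq.OutputStrict}, so $A=\emptyset$. Under Assumption \ref{assump.2}, any term of the second sum would be positive by \eqref{eq.Strict}, so no edge leaves $A$. Since $\G$ is connected and an agent with the largest output is not in $A$, again $A=\emptyset$.
\end{proof}

\begin{defn}[\cite{Sharf2019}]
The \emph{exchangeability graph} $\HH$ has vertex set $\V$, and joins $i$ to $j$ when some weak automorphism sends $i$ to $j$.
\end{defn}

By Theorem \ref{thm.Main}, a steady-state output agrees at the two ends of every edge of $\HH$. It is therefore \emph{clustered}, meaning constant on each connected component of $\HH$. As in \cite{Sharf2019}, different components may share a value.

\subsection{Clustering of Trajectories}
The proof of the main theorem is complete, and it shows that any trajectory converging to a steady-state has a clustered limit. In \cite[Theorem~3]{Sharf2019}, convergence is quoted from earlier work and asserted for all trajectories. This is false in general (Section \ref{subsec.NoConv}), so we prove a version with explicit hypotheses. The proof combines the averaging idea of Baillon and Br\'ezis \cite{Baillon1976} with the storage argument of \cite[Theorem~3.4]{Burger2014}. It uses Barbalat's lemma: a uniformly continuous integrable function on $[0,\infty)$ tends to zero \cite{Khalil2002}.

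\begin{thm}\label{thm.Traj}
Let $(\G,\Sigma,\Pi)$ satisfy Assumption \ref{assump.1} or Assumption \ref{assump.2}, and take a trajectory on $[0,\infty)$ whose signals $u,y,\zeta,\mu$ are bounded.
\begin{enumerate}
\item[i)] Every limit point of $\frac1T\int_0^T(u,y,\zeta,\mu)\,dt$ as $T\to\infty$ is a steady-state with clustered output. In particular, if $y(t)$ converges, its limit is a clustered steady-state output.
\item[ii)] Suppose that the signals are also uniformly continuous. Then $y(t)$ converges under Assumption \ref{assump.1}, while $\mu(t)$ and $u(t)$ converge under Assumption \ref{assump.2}.
\end{enumerate}
\end{thm}

\begin{proof}
Stack the inputs as $w=(u,\zeta)$ and the outputs as $z=(y,\mu)$, and let $r_c$ be the steady-state relation of $c\in\V\cup\EE$. Every solution of the linear equations \eqref{eq.Coupling} has $w^Tz=0$. This applies to the trajectory, and to any limit point $(\bar w,\bar z)$ of its averages. At least one such point exists, by boundedness.

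If $(\bar w_c,\bar z_c)\in r_c$, let $(a_c,b_c)$ be this pair. Otherwise, use maximality to choose $(a_c,b_c)\in r_c$ with $(\bar w_c-a_c)(\bar z_c-b_c)<0$. By \eqref{eq.Passive}, the sum $S\ge0$ of the storage functions of these pairs satisfies
\[
\dot S\le(w-a)^T(z-b)=a^Tb-a^Tz-b^Tw.
\]
The average of the left side over $[0,T]$ is at least $-S|_{t=0}/T$. Passing to the limit point gives
\[
0\le a^Tb-a^T\bar z-b^T\bar w=(\bar w-a)^T(\bar z-b).
\]
So the second choice never occurred, and $(\bar w,\bar z)$ is a steady-state. Theorem \ref{thm.Main} now gives i).

The difference $(w-\bar w,z-\bar z)$ also solves \eqref{eq.Coupling}, so \eqref{eq.Passive} yields
\begin{equation}\label{eq.Decay}
\dot S\le-\sum_c\rho_c(z_c-\bar z_c).
\end{equation}
Each $\rho_c(z_c(t)-\bar z_c)$ is thus integrable. In case ii) it is also uniformly continuous, so it tends to zero. As $z_c$ is bounded, $z_c(t)\to\bar z_c$ for every output-strictly MEIP system $c$. Together with $u=-\E\mu$, this proves ii).
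\end{proof}

Under Assumption \ref{assump.2}, the agents may keep oscillating while their inputs converge. The later papers \cite{Sharf2022a,Sharf2022b} informally require each system to settle under a constant input. The following is one precise version, which includes single integrators.

\begin{cor}\label{cor.Settle}
Let Assumption \ref{assump.2} hold, and let the closed loop be a locally Lipschitz differential equation whose signals are continuous functions of the state. For each agent and controller, suppose that every bounded state trajectory with constant input converges, and that every equilibrium has a continuous storage function vanishing exactly at that equilibrium. Then along every bounded state trajectory of the closed loop, $y(t)$ converges to a clustered steady-state output.
\end{cor}

\begin{proof}
We use the standard limit-set argument \cite{Khalil2002}. The state and its derivative are bounded, so the signals are bounded and uniformly continuous. By Theorem \ref{thm.Traj}, $u$ is constant on the $\omega$-limit set $\Omega$, which is nonempty, compact and invariant. Along a solution in $\Omega$ the agents' states therefore converge, so these states, $y$ and $\zeta$ are constant on its $\omega$-limit set $\Omega'\subseteq\Omega$. Along a solution in $\Omega'$ the controllers' states converge too. Hence $\Omega$ contains an equilibrium $p$.

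Inequality \eqref{eq.Decay} holds for any steady-state, so the total storage function of $p$ is nonincreasing along the original trajectory. It tends to zero along a sequence of times, and thus vanishes on $\Omega$. Hence $\Omega=\{p\}$, and Theorem \ref{thm.Main} applies to $p$.
\end{proof}

\section{Case Studies}\label{sec.Cases}
Two kinds of systems recur below. The integrator $\dot x=u+m$, $y=x$ is MEIP, with relation $\{-m\}\times\R$ and storage functions $\frac12(x-b)^2$. A memoryless system given by a nondecreasing $1$-Lipschitz function on $\R$ is output-strictly MEIP, with $S=0$ and $\rho(s)=s^2$.

\subsection{Strict Monotonicity and Connectivity are Needed}\label{subsec.Needed}
Take \emph{any} output-strictly MEIP controller whose relation is not strictly monotone, such as the saturation $\mu=\max\{-1,\min\{1,\zeta\}\}$. Its relation contains pairs $(a,m)$ and $(a',m)$ with $a\ne a'$. Place a copy of it on each edge of the path with edges $(1,3)$ and $(2,3)$, and choose the agents
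\[
\dot x_1=u_1+m,\quad\dot x_2=u_2+m,\quad\dot x_3=u_3-2m,
\]
with $y=x$. Then $y=(a,a',0)$ and $\mu=(m,m)$ define a steady-state. Exchanging agents $1$ and $2$ is a weak automorphism, yet $y_1\ne y_2$.

For connectivity, take four integrators $\dot y_i=u_i$, the edges $(1,2)$ and $(3,4)$, and the controllers $\mu_e=\zeta_e$. The steady-state output $(0,0,1,1)$ is not fixed by the weak automorphism that exchanges the two edges.

\subsection{Passivity Alone Does Not Give Convergence}\label{subsec.NoConv}
Join the agents $y_1=2+\tanh u_1$ and $y_2=\tanh u_2$ by the controller $\dot\mu=\zeta$. Assumption \ref{assump.1} holds. A steady-state would need $y_1=y_2$, but $y_1>1>y_2$ always. The network thus has no steady-state, and boundedness cannot simply be removed from Theorem \ref{thm.Traj}.

Next, join two oscillators
\[
\dot p_i=q_i,\qquad\dot q_i=-p_i+u_i,\qquad y_i=q_i
\]
by the controller $\mu=\zeta$. Each is MEIP, with relation $\R\times\{0\}$ and storage functions $\frac12(p_i-a)^2+\frac12q_i^2$, so Assumption \ref{assump.2} holds. The trajectory $p_i=\sin t$, $q_i=\cos t$ has bounded and uniformly continuous signals, but its output does not converge. Hence the settling hypothesis cannot be removed from Corollary \ref{cor.Settle}.

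\section{Conclusion}
Under Assumption \ref{assump.1} or \ref{assump.2}, the invariance of steady-state outputs under weak automorphisms follows from the signs of the terms in one flow balance, equation \eqref{eq.Cut}. Convex potentials, duality and network optimization are not needed, and neither is maximality of the relations. The strict monotonicity and connectivity in Assumption \ref{assump.2} cannot be dropped. Convergence to the clustered steady-state is a separate matter: it can fail under passivity alone, and it holds under the hypotheses of Theorem \ref{thm.Traj}~ii) for Assumption \ref{assump.1} and of Corollary \ref{cor.Settle} for Assumption \ref{assump.2}.

\end{document}
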